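# On the Side Information Needed to Form a CUR Core

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks how much must be known about a noisy rank $k$ matrix, beyond the intersection of the sampled rows and columns, to form a good CUR core. The indices are fixed in advance, with at least $k$ rows and columns sampled and at least $k$ left out, and the noise is arbitrary with a known Frobenius bound $\delta$. With $b\le k^2$ bits of side information, the optimal worst-case Frobenius error is $wv\,\delta\min\{k^{1/4},(k^2/b)^{1/6}\}$ up to absolute constants, where $w$ and $v$ bound the interpolation coefficients of the noiseless matrix. We also give a version for uniform sampling of large incoherent matrices.**

## I. Introduction

Approximations built from actual columns and rows of a matrix are popular because they are cheap and easy to interpret. Suppose that we observe $\tilde A=A+E$, where $A$ has rank $k$, and select columns $\tilde C$ and rows $\tilde R$ of $\tilde A$ which meet in a submatrix $\tilde U$. It remains to choose a *core* $Z$ with $A\approx\tilde CZ\tilde R$.

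Hamm and Huang [6] contrast the core $\tilde C^\dagger\tilde A\tilde R^\dagger$, which reads the whole matrix, with the truncated pseudoinverses $\tilde U_r^\dagger$, which read only the intersection. For $r=k$ and small noise on the intersection, they bound the error by terms that are linear and quadratic in $E$. Their experiments with small Gaussian noise run through the values of $r$ and find the best of these cheap cores to be nearly as accurate as the expensive one. This raises two questions:

- Can another function of $\tilde U$ do better than truncation?
- How much is gained by trying many functions of $\tilde U$ and keeping the best?

We answer both for fixed indices and worst-case noise of known size. For a single core, truncation at a suitable rank is optimal up to a constant in every unitarily invariant norm (Theorem III.1). For a list of $2^b$ cores with $b\le k^2$, the optimal Frobenius error exceeds the usual first-order bound by a factor of order
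$$\kappa=\min\{k^{1/4},\,(k^2/b)^{1/6}\}$$
(Theorem II.1). Thus the first $\sqrt k$ bits of side information gain at most a constant, and order $k^2$ bits are necessary and sufficient to remove the factor. The loss persists under random sampling, even when the intersection is free of noise (Theorem VI.1).

The closest earlier results analyze particular cores. Thresholded pseudoinverses are studied in [2], [5], [9], and [7] extends the estimates of [6] to unitarily invariant norms. Optimizing the threshold in [7, Theorem 4.2] gives our upper bound for $b=0$, and the rank-dependent cost of thresholding also appears in [10, Remark 3.5]. Huang [8] identifies the first-order term for rank truncation. Epperly [4] proves a constant-factor lower bound for the unweighted pseudoinverse core. We know of no earlier lower bound for arbitrary lists of cores.

Our results do not cover indices chosen after inspecting the noisy matrix, for which relative error bounds are available [1], [3]. Constants have not been optimized.

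## II. Exact CUR Decompositions and Lists of Cores

Fix $I\subset[m]$ and $J\subset[n]$. For $A\in\mathbb R^{m\times n}$, put $C=A(:,J)$, $R=A(I,:)$, and $U=A(I,J)$. The corresponding submatrices of $\tilde A$ are $\tilde C,\tilde R,\tilde U$, and those of $E$ are $E_J,E_I,E_{I,J}$. We write $M_r$ for the rank $r$ truncation of a fixed SVD of $M$, with $M_0=0$, and $\mathrm{Id}$ for an identity matrix. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes any unitarily invariant norm that agrees with these on rank one matrices; it is applied to smaller matrices by padding with zeros.

Given $w,v\ge1$, let $\mathcal A$ be the set of matrices $A$ such that
$$\operatorname{rank}A=\operatorname{rank}U=k,\qquad \|CU^\dagger\|_2\le w,\qquad\|U^\dagger R\|_2\le v.$$
Such matrices satisfy $A=CU^\dagger R$ [6, Theorem II.1]. With $G=CU^\dagger$ and $H=U^\dagger R$, we therefore have $A=GUH=CH$ and
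$$\tilde C=G\tilde U+E_1,\qquad \tilde R=\tilde UH+E_2,\tag{1}$$
where $E_1=E_J-GE_{I,J}$ and $E_2=E_I-E_{I,J}H$.

A *$b$-bit rule* assigns to each $\tilde U$ a list $\mathcal Z(\tilde U)$ of at most $2^b$ cores. The rule may depend on $k,w,v$ and the noise level $\delta>0$. The best member of the list is selected with full knowledge of $A$ and $E$, so the optimal error is
$$\mathcal E(b)=\inf_{\mathcal Z}\ \sup_{A\in\mathcal A,\ \|E\|_F\le\delta}\ \min_{Z\in\mathcal Z(\tilde U)}\|A-\tilde CZ\tilde R\|_F.$$
Selecting instead the member that best fits $\tilde A$ costs at most $2\delta$ more. Throughout,
$$0\le b\le k^2,\qquad\beta=\max\{b,\sqrt k\},\qquad\kappa=(k^2/\beta)^{1/6}\in[1,k^{1/4}].$$

**Theorem II.1.** *Suppose that*
$$k\le|I|\le m-k,\qquad k\le|J|\le n-k.\tag{2}$$
*Then for all $w,v\ge1$ and $0\le b\le k^2$,*
$$\tfrac1{240}\,wv\,\kappa\,\delta\ \le\ \mathcal E(b)\ \le\ 70\,wv\,\kappa\,\delta.$$

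For example, let $|I|,|J|=O(k)$. Choosing the best truncation rank in hindsight still loses a factor of order $k^{1/4}$. Choosing the best truncated pseudoinverse of the best submatrix of $\tilde U$ is a rule with $b=O(k)$, so it loses at least order $k^{1/6}$.

The lower bounds for fixed indices use the following test matrices.

**Lemma II.2.** *Assume* (2). *Let $M=M'\oplus M''$ be an $|I|\times|J|$ matrix with $M'$ of size $k\times k$, and let $Y\in\mathbb R^{k\times k}$ be invertible. There are $A\in\mathcal A$ and $E$ with $\tilde U=M$ and $\|E\|\le2\|M'-Y\|+\|M''\|$ such that every core $Z$, with leading $k\times k$ block $Z'$, satisfies*
$$\|A-\tilde CZ\tilde R\|\ge\tfrac12wv\,\|Y-YZ'Y\|.$$

*Proof.* Put $x=\sqrt{w^2-1}$ and $y=\sqrt{v^2-1}$. Take the first $k$ rows of $I$ together with $k$ rows outside $I$, and likewise for columns. On this $2k\times2k$ block, set
$$A=\begin{bmatrix}1&y\\x&xy\end{bmatrix}\otimes Y,\qquad E=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes(M'-Y).$$
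Let $E$ equal $M''$ on the remaining rows of $I$ and columns of $J$, and let all other entries of $A$ and $E$ vanish. Then $A\in\mathcal A$, $\tilde U=M$, and $E$ obeys the stated bound.

Let $e=(1,1)^T/\sqrt2$. Multiply the $2k\times2k$ block of $A-\tilde CZ\tilde R$ by $e^T\otimes\mathrm{Id}$ on the left and $e\otimes\mathrm{Id}$ on the right. These contractions annihilate the noise, leaving $\frac12(1+x)(1+y)(Y-YZ'Y)$. Finally, $1+x\ge w$ and $1+y\ge v$. □

## III. A Single Core

We begin with $b=0$, where the answer can be given for each intersection separately. Define
$$B(M)=\delta+\min_{0\le r\le k}\left(\|M_k-M_r\|+\delta^2\|M_r^\dagger\|_2\right).$$
The choice $r=k$ corresponds to the linear and quadratic terms of [6, Theorem IV.3].

**Theorem III.1.** *Assume* (2), *and consider all $A\in\mathcal A$ and $E$ with $\|E\|\le\delta$ and $\tilde U=M$. For the minimizing $r$, the core $M_r^\dagger$ has error at most $6wvB(M)$ on every such pair. If $\|M-M_k\|\le\delta/2$, then every core has worst-case error at least $wvB(M)/156$ over these pairs. Errors are measured in $\|\cdot\|$.*

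*Proof.* For $Z=M_r^\dagger$, (1) gives
$$\tilde CZ\tilde R-A=G(M_r-U)H+GMZE_2+E_1ZMH+E_1ZE_2.$$
We have $\|E_1\|\le2w\delta$, $\|E_2\|\le2v\delta$, and $\|M_k-U\|\le2\delta$ by optimality of $M_k$. Since $MZ$ and $ZM$ are orthogonal projections, the upper bound follows.

For the lower bound, orthogonal changes of coordinates within $I$ and $J$ let us assume that $M$ is diagonal, with leading block $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Fix $Z$ and put
$$t=\delta/4,\qquad z=\|Z'\|_2,\qquad\eta=\max_{\|Y-\Sigma\|\le t}\|Y-YZ'Y\|.$$
Invertible matrices are dense in this ball, so the worst-case error is at least $wv\eta/2$ by Lemma II.2.

Choose unit vectors $a,c$ with $c^TZ'a=z$. The second difference of $Y-YZ'Y$ at the points $\Sigma$ and $\Sigma\pm tac^T$ has norm $2t^2z$, so $t^2z\le2\eta$. Let $r$ count the indices $i\le k$ with $\sigma_iz>1/2$. Then
$$\delta^2\|M_r^\dagger\|_2\le2z\delta^2\le64\eta.$$
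For $i>r$, the $i$th diagonal entry of $\Sigma-\Sigma Z'\Sigma$ is at least $\sigma_i/2$. Hence $\|M_k-M_r\|\le2\eta$.

Lastly, take $Y=\Sigma+ue_1e_1^T$. The $(1,1)$ entry of $Y-YZ'Y$ is a polynomial $q_0+q_1u+q_2u^2$ with $q_1^2-4q_0q_2=1$. It is bounded by $\eta$ on $[-t,t]$, so $|q_0|\le\eta$, $|q_1|\le\eta/t$, and $|q_2|\le2\eta/t^2$. Thus $1\le9\eta^2/t^2$, or $\delta\le12\eta$. Altogether, $B(M)\le78\eta$. □

Let $\varphi=\|\mathrm{Id}_k\|$. Discarding singular values below $\delta/\sqrt\varphi$ shows that $B(M)\le(1+2\sqrt\varphi)\delta$, while $M=\delta\varphi^{-1/2}\mathrm{Id}_k\oplus0$ has $B(M)\ge\sqrt\varphi\,\delta$. The optimal error for a single core therefore has order $wv\delta$ in the spectral norm, $wv\,k^{1/4}\delta$ in the Frobenius norm, and $wv\,k^{1/2}\delta$ in the nuclear norm.

## IV. A Lower Bound for Lists

To defeat a whole list, we hide the noise in a random subspace. A good core must nearly invert the intersection and yet nearly vanish on that subspace. A fixed matrix rarely does both.

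**Lemma IV.1.** *Let $\Pi$ be the orthogonal projection onto a uniformly random $d$-dimensional subspace of $\mathbb R^k$, where $1\le d\le k$. If $T$ is fixed and $\|T\|_F\le\sqrt k/8$, then*
$$\mathbb P\left\{\|\Pi(\mathrm{Id}-T)\Pi\|_F\le\sqrt d/4\right\}\le\exp\left(-\sqrt{kd^3}/4\right).$$

*Proof.* Passing to the symmetric part increases neither norm, so assume that $T$ is symmetric. Put $\lambda=\frac14\sqrt{k/d}$. At most $d/4$ eigenvalues of $T$ exceed $\lambda$. Let $T_0$ be the part of $T$ with eigenvalues in $[0,\lambda]$, so that $\operatorname{tr}T_0\le\sqrt k\|T\|_F\le k/8$.

Let $\Pi'$ project onto those vectors in the range of $\Pi$ that are orthogonal to all eigenvectors with eigenvalue above $\lambda$. Its rank is at least $3d/4$. On the event in question, Cauchy–Schwarz gives $\operatorname{tr}\Pi'(\mathrm{Id}-T)\le d/4$. Consequently,
$$\operatorname{tr}\Pi T_0\ge\operatorname{tr}\Pi'T_0\ge\operatorname{tr}\Pi'T\ge d/2.$$

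Realize $\Pi$ as $QQ^T$, where $\Gamma=Q(\Gamma^T\Gamma)^{1/2}$ is a standard Gaussian $k\times d$ matrix. Since $Q$ is independent of $\Gamma^T\Gamma$, we have $\mathbb E[\Gamma\Gamma^T\mid Q]=k\Pi$. Jensen's inequality and the bound $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$ give
$$\mathbb E\,e^{k\operatorname{tr}(\Pi T_0)/(4\lambda)}\le\mathbb E\,e^{\operatorname{tr}(\Gamma^TT_0\Gamma)/(4\lambda)}=\det\left(\mathrm{Id}-\frac{T_0}{2\lambda}\right)^{-d/2}\le e^{kd/(16\lambda)}.$$
By Markov's inequality, $\operatorname{tr}\Pi T_0\ge d/2$ has probability at most $e^{-kd/(16\lambda)}$, which is the stated bound. □

When $\kappa\ge\sqrt2$, we use the parameters
$$d=\lceil3k/\kappa^4\rceil,\qquad\rho=(k/d)^{1/4},\qquad t=\frac{\delta}{2\sqrt d},\qquad\tau=t/\rho.\tag{3}$$
Since $k/\kappa^4\ge1$, we have $d\le4k/\kappa^4\le k$. Moreover,
$$\rho\ge\kappa/\sqrt2,\qquad\sqrt{kd^3}\ge\sqrt{27}\,\beta,\qquad\tau\sqrt k=t^2\sqrt d/\tau=\rho\delta/2.\tag{4}$$
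Take any list of at most $2^b$ matrices $Z'\in\mathbb R^{k\times k}$, and apply Lemma IV.1 to each $T=\mathrm{Id}-\tau Z'$ that meets its hypothesis. As $\sqrt{27}/4-\ln2>0.6$, a union bound shows that, with probability at least $1-e^{-0.6\beta}$, every member of the list satisfies
$$\|\mathrm{Id}-\tau Z'\|_F>\sqrt k/8\qquad\text{or}\qquad\tau\|\Pi Z'\Pi\|_F>\sqrt d/4.\tag{5}$$

*Proof of the lower bound in Theorem II.1.* Fix a rule, and first suppose that $\kappa\ge10$, so that $\rho\ge7$. Let $M=\tau\,\mathrm{Id}_k\oplus0$, and choose $\Pi$ so that (5) holds for the leading blocks of all cores in $\mathcal Z(M)$. Apply Lemma II.2 with $Y=\tau\,\mathrm{Id}+t\Pi$. The noise has norm at most $2t\sqrt d=\delta$.

We have
$$Y-YZ'Y=Y(Y^{-1}-Z')Y,\qquad\tau Y^{-1}=\mathrm{Id}-\frac{\rho}{1+\rho}\Pi.$$
Under the first alternative in (5), since $Y\succeq\tau\,\mathrm{Id}$ and $\sqrt d\le\sqrt k/49$,
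$$\|Y-YZ'Y\|_F\ge\tau\left(\sqrt k/8-\sqrt d\right)\ge\tau\sqrt k/10.$$
Under the second, compression to the range of $\Pi$ gives
$$\|Y-YZ'Y\|_F\ge\frac{(\tau+t)^2}{\tau}\left(\frac14-\frac1{1+\rho}\right)\sqrt d\ge\frac{t^2\sqrt d}{8\tau}.$$
By (4), both quantities are at least $\rho\delta/20$. Every core in the list therefore has error at least $wv\rho\delta/40\ge wv\kappa\delta/60$.

For $\kappa<10$, we use a volume argument. Let $M=10\delta\,\mathrm{Id}_k\oplus0$, and let $Y$ range over the Frobenius ball of radius $\delta/2$ about $10\delta\,\mathrm{Id}_k$. All singular values of $Y$ lie in $[9.5\delta,10.5\delta]$. If $Y_1$ and $Y_2$ both satisfy $\|Y-YZ'Y\|_F\le\varepsilon$ for the same $Z'$, then
$$\|Y_1-Y_2\|_F\le(10.5\delta)^2\|Y_1^{-1}-Y_2^{-1}\|_F\le2\varepsilon(10.5/9.5)^2\le3\varepsilon.$$
If every $Y$ satisfies this inequality for some member of $\mathcal Z(M)$, then at most $2^{k^2}$ balls of radius $3\varepsilon$ cover a ball of radius $\delta/2$ in dimension $k^2$. This forces $\varepsilon\ge\delta/12$. By Lemma II.2, the worst-case error is at least $wv\delta/24\ge wv\kappa\delta/240$. □

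## V. Cores that Attain the Bound

Let us first see what can be done when all of $\tilde C$ may be read. Given $\theta>0$, let $P$ project onto the span $\mathcal N$ of the eigenvectors of $\tilde C^T\tilde C-\theta^2\tilde U^T\tilde U$ with positive eigenvalues, and set
$$Z_\theta=\big(\tilde U(\mathrm{Id}-P)\big)^\dagger.$$
This core discards directions in which the columns are much larger than the intersection. It uses neither $k$ nor $\delta$. A related splitting, by the signature of a difference of Gram matrices, underlies the subspace method of [13].

**Proposition V.1.** *If $A\in\mathcal A$ and $\theta\ge2w$, then for every $E$,*
$$\|A-\tilde CZ_\theta\tilde R\|\le\theta\|E_I\|+5v\|E_J\|+3\theta v\|E_{I,J}\|.$$

*Proof.* On $\mathcal N^\perp$ we have $\|\tilde Cx\|_2\le\theta\|\tilde Ux\|_2$. The range of $Z_\theta$ lies in $\mathcal N^\perp$, and $\tilde UZ_\theta$ is the orthogonal projection onto $\tilde U\mathcal N^\perp$. Hence $\|\tilde CZ_\theta\|_2\le\theta$.

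Put $D=\tilde C-\tilde CZ_\theta\tilde U$. For $x\in\mathcal N^\perp$, the vector $x-Z_\theta\tilde Ux$ lies in $\mathcal N^\perp\cap\ker\tilde U\subset\ker\tilde C$, so $Dx=0$. For $x\in\mathcal N$, we have $\theta\|\tilde Ux\|_2\le\|\tilde Cx\|_2$, and (1) then gives $\|\tilde Cx\|_2\le2\|E_1x\|_2$. Thus $\|Dx\|_2\le4\|E_1Px\|_2$ for all $x$, and $\|D\|\le4\|E_1\|$. The claim follows from
$$A-\tilde CZ_\theta\tilde R=DH-E_JH-\tilde CZ_\theta E_2.\qquad\square$$

Thus reading the columns removes both the smallness hypothesis and the quadratic terms of [6, Theorem IV.3].

To save bits, we make a similar correction of low rank and describe its two factors only coarsely. The existence of the resulting list follows by random coding, in the manner of [11]. For a nonnegative diagonal $k\times k$ matrix $\Sigma$, define
$$\Phi(Z;F_1,F_2)=\left\|\begin{bmatrix}\Sigma Z\Sigma-\Sigma&\Sigma ZF_2\\F_1Z\Sigma&F_1ZF_2\end{bmatrix}\right\|_F.$$

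**Lemma V.2.** *For $0\le b\le k^2$, there is a list of at most $2^b$ matrices, depending only on $\Sigma$ and $b$, with the following property. Whenever $\|F_1\|_F,\|F_2\|_F\le1$, some member $Z$ has $\Phi(Z;F_1,F_2)\le17\kappa$.*

*Proof.* Replacing $F_1$ by $(F_1^TF_1)^{1/2}$ and $F_2$ by $(F_2F_2^T)^{1/2}$ leaves $\Phi$ unchanged, so assume that both are $k\times k$. For $1\le K\le k^{1/4}$, put
$$\alpha=K/\sqrt k,\qquad h=k^2/K^6,\qquad S=\operatorname{diag}(\max\{\Sigma_{ii},\alpha\}),$$
$$Z(T)=S^{-1}-\alpha S^{-1}TS^{-1}.$$
The matrices $\Sigma S^{-1}$ and $\alpha S^{-1}$ are contractions, and $\|\Sigma S^{-1}\Sigma-\Sigma\|_F\le\alpha\sqrt k/4=K/4$.

If $b<10\sqrt k$, take $K=k^{1/4}$. The single matrix $S^{-1}$ then has $\Phi\le2K\le3\kappa$. Otherwise, take $K=(10k^2/b)^{1/6}=10^{1/6}\kappa$. It suffices to find at most $2^{10h}$ matrices that achieve $\Phi\le11K$.

*Step 1: a low-rank correction.* Fix $F_1,F_2$. Let $P$ project onto the span $\mathcal N$ of the eigenvectors of $F_1^TF_1-K^2S^2$ with positive eigenvalues, and let $Q$ project onto $(S\mathcal N^\perp)^\perp$. Then
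$$\|SP\|_F\le1/K,\qquad\|F_1S^{-1}(\mathrm{Id}-Q)\|_2\le K,\qquad QS=QSP.\tag{6}$$
Set $T=QS/\alpha$, $G_1=\alpha F_1S^{-1}$, and $G_2=\alpha S^{-1}F_2$. Then $\|G_1\|_F,\|G_2\|_F\le1$, and
$$G_1T=F_1P-F_1S^{-1}(\mathrm{Id}-Q)SP,\qquad TG_2=QF_2.$$
By (6),
$$\|T\|_F^2\le k/K^4,\qquad\|G_1T\|_F\le2,\qquad\|TG_2\|_F\le1.$$
We have $Z(T)=S^{-1}(\mathrm{Id}-Q)$. The four blocks in $\Phi$, read row by row, thus have norms at most $K/4+1/K$, $1$, $3$, and $K$. Hence $\Phi(Z(T);F_1,F_2)\le4K$.

Since $QS^2Q\succeq\alpha^2Q$, all nonzero singular values of $T$ are at least $1$. In particular, its rank is at most $\ell=\lfloor k/K^4\rfloor$. Split each singular value evenly between two factors to write $T=LN^T$ with $L,N\in\mathbb R^{k\times\ell}$. Then $LL^T\preceq TT^T$ and $NN^T\preceq T^TT$, so
$$\|L\|_F^2,\ \|N\|_F^2\le k/K^4,\qquad\|G_1L\|_F\le2,\qquad\|N^TG_2\|_F\le1.\tag{7}$$

*Step 2: the factors tolerate large errors.* Let $\Gamma_1,\Gamma_2$ be $k\times\ell$ matrices with independent centered Gaussian entries of variance $\alpha^2$. Put $\hat T=(L+\Gamma_1)(N+\Gamma_2)^T$ and $D=\hat T-T$. For fixed $X,Y$, the cross terms have mean zero, so
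$$\mathbb E\|XDY\|_F^2=\alpha^2\|X\|_F^2\|N^TY\|_F^2+\alpha^2\|XL\|_F^2\|Y\|_F^2+\ell\alpha^4\|X\|_F^2\|Y\|_F^2.$$
Replacing $T$ by $\hat T$ changes $\Phi$ by at most $\sqrt\xi$, where
$$\xi=\alpha^2\|D\|_F^2+\|DG_2\|_F^2+\|G_1D\|_F^2+\alpha^{-2}\|G_1DG_2\|_F^2.$$
By (7), these four terms have means at most $3K^2$, $3K^2$, $6K^2$, and $6$. Thus $\xi\le36K^2$ with probability at least $1/2$. In that case,
$$\Phi(Z(\hat T);F_1,F_2)\le10K,\qquad\|\hat T\|_F\le7\sqrt k.\tag{8}$$

*Step 3: a change of measure.* Under the law of $(\Gamma_1,\Gamma_2)$, the likelihood ratio of $(L+\Gamma_1,N+\Gamma_2)$ has second moment
$$\exp\left((\|L\|_F^2+\|N\|_F^2)/\alpha^2\right)\le e^{2h}.$$
By Cauchy–Schwarz, the matrix $\hat T=\Gamma_1\Gamma_2^T$ satisfies (8) with probability at least $\frac14e^{-2h}$. Its law does not depend on $F_1$ or $F_2$.

*Step 4: one list for all inputs.* Choose a $1/(32k)$-net of the Frobenius unit ball with at most $(65k)^{k^2}$ points, and draw
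$$\left\lceil8k^2\ln(65k)\,e^{2h}\right\rceil$$
independent copies of $\Gamma_1\Gamma_2^T$. By a union bound, with positive probability every pair of net points satisfies (8) for some copy. Fix such an outcome, and list the corresponding matrices $Z(\hat T)$. Since $h\ge\sqrt k\ge1$, their number is at most $9h^4\ln(65h^2)e^{2h}\le2^{10h}$.

A matrix $Z=Z(\hat T)$ satisfying (8) has $\|Z\Sigma\|_2,\|\Sigma Z\|_2\le8\sqrt k$ and $\|Z\|_2\le8k$. Passing from the nearest net points to arbitrary $F_1,F_2$ therefore changes $\Phi$ by at most $1\le K$. □

The next statement contains the upper bound in Theorem II.1.

**Theorem V.3.** *For $0\le b\le k^2$ and $\delta>0$, there is a $b$-bit rule with the following property. If $A\in\mathcal A$ and*
$$\|E_{I,J}\|_F\le\delta,\qquad\|E_J\|_F\le w\delta,\qquad\|E_I\|_F\le v\delta,$$
*then some $Z\in\mathcal Z(\tilde U)$ satisfies $\|A-\tilde CZ\tilde R\|_F\le70\,wv\,\kappa\,\delta$.*

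*Proof.* By scaling, assume that $2\delta=1$. Write $\tilde U_k=W_0\Sigma V_0^T$ with $\Sigma$ of size $k\times k$. List the cores $V_0ZW_0^T$, with $Z$ from Lemma V.2.

The matrices $F_1=E_1V_0/w$ and $F_2=W_0^TE_2/v$ have Frobenius norm at most $1$. By (1),
$$\tilde CV_0ZW_0^T\tilde R-G\tilde U_kH=\begin{bmatrix}GW_0&w\,\mathrm{Id}\end{bmatrix}\begin{bmatrix}\Sigma Z\Sigma-\Sigma&\Sigma ZF_2\\F_1Z\Sigma&F_1ZF_2\end{bmatrix}\begin{bmatrix}V_0^TH\\v\,\mathrm{Id}\end{bmatrix}.$$
For some listed $Z$, this has Frobenius norm at most $2wv\cdot17\kappa$. Also,
$$\|G\tilde U_kH-A\|_F\le wv\|\tilde U_k-U\|_F\le wv.$$
The total is at most $35wv\kappa=70wv\kappa\delta$. □

## VI. Random Sampling

The noise in Section IV was adapted to $I$ and $J$. We finish by showing that the factor $\kappa$ remains when the noise is fixed before the indices are drawn. Call an $n\times n$ matrix of rank $k$ *$\mu$-incoherent* if all rows of its two $n\times k$ singular vector matrices have squared norm at most $\mu k/n$.

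**Theorem VI.1.**

*(i) Let $k\ge4$, $b\le k^2/8$, and $n\ge8ks$. There is a $\frac98$-incoherent $A\in\mathbb R^{n\times n}$ of rank $k$ with the following property. For every distribution of $(I,J)$ with $|I|,|J|\le s$, and every $b$-bit rule, which may also depend on $A,I,J$, there is a fixed $E$ with $\|E\|_F\le\delta$ such that, with probability at least $1/2$,*
$$E_{I,J}=0\qquad\text{and}\qquad\min_{Z\in\mathcal Z(\tilde U)}\|A-\tilde CZ\tilde R\|_F\ge\kappa\delta/26.$$

*(ii) Let $b\le k^2$, and let $I,J$ be independent uniformly random $s$-subsets of $[n]$ with $s\ge8\mu k\ln(40k)$. There is a $b$-bit rule such that, for each $\mu$-incoherent $A$ of rank $k$ and each fixed $E$ with $\|E\|_F\le\delta$, the minimum above is at most $630\kappa\delta$ with probability at least $4/5$.*

*Proof.* (i) Here $\kappa\ge\sqrt2$ and $\beta\ge2$. Use the parameters (3), and let $q=\lfloor n/k\rfloor\ge8s$. Choose $i\in[q]$ uniformly, and independently choose $\Pi$ as in Lemma IV.1. Define the following $n\times k$ matrices, padding with zero rows if necessary:
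$$W=\mathrm{Id}_k\otimes\mathbf 1_q/\sqrt q,\qquad X=\mathrm{Id}_k\otimes e_i.$$
Set
$$A=\tau WW^T,\qquad E=t\,(X\Pi W^T+W\Pi X^T).$$
Then $A$ is $\frac98$-incoherent and $\|E\|_F\le2t\sqrt d=\delta$.

Fix $I,J$. With probability at least $1-2s/q\ge3/4$, both $X(I,:)$ and $X(J,:)$ vanish. On this event $\tilde U=U$, so the list does not depend on $\Pi$. Writing $Z'=W(J,:)^TZ\,W(I,:)$, we have
$$A-\tilde CZ\tilde R=\tau WW^T-(\tau W+tX\Pi)Z'(\tau W+tX\Pi)^T.$$
Note that $X^TW=q^{-1/2}\mathrm{Id}$. Compressing on both sides by $\mathrm{Id}-XX^T$, or by $\mathrm{Id}-WW^T$, therefore gives
$$\|A-\tilde CZ\tilde R\|_F\ge\left(1-\frac1q\right)\max\left\{\tau\|\mathrm{Id}-\tau Z'\|_F,\ t^2\|\Pi Z'\Pi\|_F\right\}.$$
When (5) holds, (4) shows that this is at least $7\rho\delta/128\ge\kappa\delta/26$. The two events occur together with probability at least $\frac34(1-e^{-1.2})>\frac12$. Averaging over $(I,J)$ yields a fixed pair $(i,\Pi)$ with the required property.

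(ii) Let $W$ be the left singular vector matrix of $A$. The matrix Chernoff bound for sampling without replacement [12] gives
$$\mathbb P\left\{\sigma_k(W(I,:))^2\le\frac s{2n}\right\}\le ke^{-s/(8\mu k)}\le\frac1{40},$$
and the same holds for the right singular vectors and $J$. Outside these two events, $\operatorname{rank}U=k$ and $\|CU^\dagger\|_2=\|W(I,:)^\dagger\|_2$, with the analogous identity for $U^\dagger R$ [7, Proposition 6.4]. Thus $A\in\mathcal A$ with $w=v=\sqrt{2n/s}$.

The means of $\|E_I\|_F^2$, $\|E_J\|_F^2$, and $\|E_{I,J}\|_F^2$ are at most $(s/n)\delta^2$, $(s/n)\delta^2$, and $(s/n)^2\delta^2$. Each exceeds $20$ times its bound with probability at most $1/20$. With probability at least $4/5$, Theorem V.3 therefore applies with noise level $\sqrt{20}\,(s/n)\delta$, and the error is at most $140\sqrt{20}\,\kappa\delta\le630\kappa\delta$. □

The proof of (i) is unchanged if indices are repeated. It therefore covers the leverage score, column length, and uniform distributions of [6], when these are computed from the noiseless matrix. Since $E_{I,J}=0$, the smallness hypothesis of [6, Theorem IV.3] holds in this example whenever $\operatorname{rank}U=k$.
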